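\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}

\title{Chance-Constrained Continuous Optimization with a Probability Oracle: The Optimal Trade-off Between Risk and Oracle Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study chance-constrained programs with $d$ continuous variables in which the objective and every realization of the constraint are convex. The distribution is arbitrary, and it is accessible only through an oracle that returns the violation probability of a point. Wu and K\"u\c{c}\"ukyavuz use such an oracle for binary decisions and leave continuous decisions open. We determine how many calls are needed to match the optimal cost at risk level $\epsilon$, up to a tolerance, with a point of risk at most $C\epsilon$. Let $L$ be the logarithm of the dimension times the aspect ratio times the inverse tolerance. For $C<2$, no finite number of calls suffices. For every $C\ge2$, the answer is $\exp(\Theta(dL/C))$, up to a factor polynomial in $dL$. Hence the best factor attainable with polynomially many calls is $\Theta(dL/\log(dL))$. We also give a polynomial-time algorithm with $C=O(dL\sqrt{\log(dL)})$. The upper bounds do not depend on $\epsilon$, and they require neither continuity of the probability function nor convexity of the feasible region. The lower bound holds even if the oracle returns exact derivatives of all orders.
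\end{abstract}

\section{Introduction}

A chance-constrained program (CCP), a model that goes back to \cite{CCS58}, asks for the cheapest decision that violates a random constraint only rarely. This paper is concerned with CCPs whose decisions are {\it continuous}. Let $\mathcal X\subset\R^d$ be a compact convex set, let $f$ be a convex cost function, and let $K\subseteq\R^d$ be a random closed convex set. Write $V(x)=\Pp(x\notin K)$ for the risk of $x$. For a risk level $\epsilon\in(0,1)$, the problem is
\begin{equation}\label{eq:ccp}
f^*=\inf\{f(x): V(x)\le\epsilon,\ x\in\mathcal X\}.
\end{equation}
This includes joint linear, conic and semidefinite chance constraints under any distribution.

Wu and K\"u\c{c}\"ukyavuz \cite{WK} propose to solve CCPs under the true distribution by means of a {\it probability oracle}, which evaluates $V$ at a given point. Their method is exact for binary decisions, where infeasible points can be removed by no-good cuts. They close by asking about other classes of CCPs, in particular those with continuous decisions, where these cuts are unavailable. Three obstacles arise in that setting. First, the feasible region of \eqref{eq:ccp} can be nonconvex and disconnected, although every realization of $K$ is convex. Second, the oracle returns a number rather than a violated scenario, so it supplies no separating hyperplane. Third, an oracle is most valuable when $\epsilon$ is too small for sampling, so the effort should not grow with $1/\epsilon$.

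We settle the oracle complexity of \eqref{eq:ccp}. Exact solution is impossible, so we allow the output to have risk $C\epsilon$ and still compare its cost with $f^*$. Suppose that $\mathcal X$ lies in a ball of radius $R$, that a feasible ball of radius $r$ is known, and that the cost tolerance is $\delta$. Let $L=\ln(dR/(r\delta))$. We show that the smallest factor achievable with $T$ calls is
\[
C=\Theta\Big(1+\frac{dL}{\ln T}\Big)
\]
for every $T$ above a fixed polynomial in $dL$. We also come within a factor $O(\log^{3/2}(dL))$ of the best value for polynomial $T$ with an algorithm that runs in polynomial time.

Sampling is the standard way to handle \eqref{eq:ccp} without distributional assumptions \cite{CC05,LA08}. The scenario approach of Calafiore and Campi \cite{CC05} gives $C=O(d)$, but it uses on the order of $1/\epsilon$ explicit scenarios. Blanchet et al.\ \cite{BZZ}, Tong et al.\ \cite{TSR} and Choi et al.\ \cite{CDLS} reduce or remove this dependence by exploiting the tails of the distribution and the form of the constraint. Convex approximations \cite{NS06} also use an explicit constraint function. For chance constraints that are known to be convex, van Ackooij and Sagastiz\'abal \cite{AS14} give a bundle method with an inexact oracle. In contrast, our algorithms see only values of $V$, and they assume nothing about the law of $K$.

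A second line of work concerns optimization from function values. If the feasible region is convex, then a membership oracle and an inner ball suffice for polynomial-time optimization \cite{GLS}. Belloni et al.\ \cite{BLNR} treat functions that are uniformly close to convex functions. Lee and Valiant \cite{LV} minimize star-convex functions in polynomial time by differentiating Gaussian averages, a device that we also use. Zhang et al.\ \cite{ZLC} show that the hitting times of Langevin dynamics are stable under uniform perturbations, with bounds polynomial in the smoothness parameters. These results do not yield ours, because $V$ need not be smooth, star-convex or close to a convex function, and the point we seek does not minimize it. Our lower bound hides a random direction, as do those of \cite{SV15,RL16} for approximately convex functions. The additional difficulty is that the oracle is exact, so the direction must be hidden by a mixture of convex sets.

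The paper is organized as follows. Section \ref{sec:model} states the two main theorems and reduces \eqref{eq:ccp} to the search for a distant point of low risk. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:upper} proves the matching upper bound. Section \ref{sec:poly} gives the polynomial-time algorithm. Section \ref{sec:con} lists the questions that remain.

\section{Chance-Constrained Continuous Optimization with a Probability Oracle}\label{sec:model}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $B(r)$ for the closed ball of radius $r$ about the origin. The letter $Z$ denotes a standard Gaussian vector, independent of all other variables.

Let $d\ge2$ and $\delta\in(0,1/2]$. The algorithm knows $\epsilon$, $\delta$ and radii $0<r\le R$ such that
\[
B(r)\subseteq\mathcal X\subseteq B(R),\qquad V\le\epsilon\ \text{ on }B(r).
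\]
It can test membership in $\mathcal X$ and evaluate $f$, which is continuous, convex and scaled so that $0\le f\le1$ on $\mathcal X$. An oracle call returns $V(x)$ for a chosen $x\in\mathcal X$. By Fatou's lemma, $V$ is lower semicontinuous, and hence Borel.

\begin{definition}
A point $x\in\mathcal X$ is a $C$-solution of \eqref{eq:ccp} if $V(x)\le C\epsilon$ and $f(x)\le f^*+\delta$. Let $Q(d,L,C)$ be the least number of calls with which a randomized algorithm finds a $C$-solution with probability at least $2/3$, on every instance in dimension $d$ with $\ln(dR/(r\delta))\le L$.
\end{definition}

\begin{example}\label{ex:two}\rm
Let $\mathcal X=[-1,1]^d$, $f(x)=(1+x_1)/2$, $r=\delta=1/4$ and $\epsilon\le1/2$. Choose $x^*$ uniformly from the facet $x_1=-1$. Let $K$ equal $\{x^*\}$ with probability $\epsilon$, equal $B(r)$ with probability $\epsilon$, and equal $\R^d$ otherwise. Then $V=2\epsilon$ outside $B(r)\cup\{x^*\}$. For $C<2$ the only $C$-solution is $x^*$, and finitely many calls find it with probability zero.
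\end{example}

Our main theorem covers all remaining values of $C$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for all $d\ge2$, $L\ge\ln(1600d^3)$ and $C\ge2$,
\[
\frac12\exp\Big(\frac{dL}{304\,C}\Big)-1\ \le\ Q(d,L,C)\ \le\ (dL)^c\exp\Big(\frac{c\,dL}{C}\Big).
\]
\end{theorem}

Together with Example \ref{ex:two}, this gives the trade-off stated in the introduction for all $T\ge(dL)^{2c}$. The upper bound counts calls only, and its algorithm is obtained from a minimax theorem. The next result bounds the computation as well. We count real arithmetic operations, Gaussian draws, membership tests and function evaluations.

\begin{theorem}\label{thm:poly}
Let $L=\ln(dR/(r\delta))$. For some $C=O(dL\sqrt{\ln(dL)})$, a randomized algorithm finds a $C$-solution with probability at least $2/3$ in time polynomial in $d$ and $L$. It makes $O((dL)^5\ln^{4}(dL))$ oracle calls, and its output always has risk at most $C\epsilon$.
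\end{theorem}

Both upper bounds use a single consequence of convexity. If $K$ contains two points, then it contains the segment between them. Therefore
\begin{equation}\label{eq:sub}
V((1-s)x+sx')\le V(x)+V(x'),\qquad 0\le s\le1.
\end{equation}
Thus moving any distance toward a feasible point raises the risk by at most $\epsilon$. The projective change of variables of Charnes and Cooper \cite{CC62} sends that point to infinity, which leads to the following problem.

\begin{definition}\label{def:escape}
In the escape problem with parameters $n\ge2$, $\Lambda\ge1$ and $\eta\in(0,1)$, we can evaluate a Borel function $g:\R^n\to[0,1]$ such that
\begin{itemize}
\item[(i)] $g\le\eta$ on $B(1)$, and
\item[(ii)] for an unknown unit vector $u$, $g(p+su)\le g(p)+\eta$ for all $p\in\R^n$ and $s\ge0$.
\end{itemize}
The goal is to find $p$ with $|p|\ge\Lambda$ and $g(p)<1$.
\end{definition}

\begin{proposition}\label{prop:reduce}
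Let $n=d+1$, $\Lambda=14R/(r\delta)$ and $\eta=1/C$. Suppose that an algorithm solves the escape problem with probability at least $1/2$. Then $O(L\ln(2L))$ runs of it, each followed by one more evaluation, give a $C$-solution with probability at least $2/3$. Each evaluation uses at most one oracle call, and the output always has risk at most $C\epsilon$.
\end{proposition}
\begin{proof}
Fix $t\in[0,1]$. For $p=(y,w)\in\R^d\times\R$ with $w>-2$, let $x(p)=ry/(w+2)$. Call $p$ admissible if
\[
w>-2,\qquad x(p)\in\mathcal X,\qquad f(x(p))\le t+\frac3{w+2}.
\]
Let $g(p)=\min\{1,V(x(p))/(C\epsilon)\}$ if $p$ is admissible, and let $g(p)=1$ otherwise. If $|p|\le1$, then $1\le w+2\le3$ and $|x(p)|\le r$. Hence $p$ is admissible and (i) holds.

Suppose that $t>f^*$, and choose a feasible $x^*$ with $f(x^*)\le t$. For admissible $p$ and $p'=p+s(x^*/r,1)$ with $s\ge0$, we have
\[
x(p')=\frac{(w+2)x(p)+sx^*}{w+2+s}.
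\]
By convexity, $x(p')\in\mathcal X$ and $f(x(p'))\le t+3/(w+2+s)$. So $p'$ is admissible, and \eqref{eq:sub} gives $g(p')\le g(p)+\eta$. This inequality is trivial if $p$ is not admissible. Hence (ii) holds.

For any $t$, a point with $g(p)<1$ satisfies $V(x(p))<C\epsilon$ and $|p|\le2(R/r)(w+2)+2$. If also $|p|\ge\Lambda$, then $w+2\ge6/\delta$, so $f(x(p))\le t+\delta/2$.

We now bisect, starting from $[t_-,t_+]=[0,1]$ and the incumbent $x=0$. At the midpoint $t$, run the algorithm $O(\ln(2L))$ times and check each output. If some output $p$ solves the escape problem, set $t_+=t$ and $x=x(p)$. Otherwise set $t_-=t$. Stop when $t_+-t_-\le\delta/2$, which takes $O(L)$ rounds. We always have $f(x)\le t_++\delta/2$. With probability at least $2/3$, every round with $t>f^*$ succeeds, and then $t_-\le f^*$. The claim follows.
\end{proof}

The reduction also applies to the worst-case risk over a family of distributions, which satisfies \eqref{eq:sub} as well. In addition, it tolerates inexact oracles. If the oracle returns a nonnegative Borel function within $\epsilon$ of $V$, then the same proof with $3\epsilon$ in place of $\epsilon$ in the definition of $g$ gives a $(3C+1)$-solution.

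\section{A Lower Bound on the Number of Oracle Calls}\label{sec:lower}

In this section, we construct instances in which the feasible region contains a long segment in a hidden direction, while $V$ is exactly rotation invariant away from that direction.

\subsection{A Family of Instances}
Fix $C\ge2$, $L\ge\ln(1600d^3)$ and any $\epsilon\le1/(14C)$. Let $N=e^L/(4d)$, so that $N\ge400d^2$ and $\ln N\ge L/2$. Set
\[
r=\frac1{\sqrt d},\quad R=\frac N{\sqrt d},\quad D=\frac N{10d},\quad\delta=\frac14,\quad
\lambda=\frac{\ln N}{38C},\quad\alpha=\sqrt{e^\lambda-1}.
\]
Let $\mathcal X=\{x\in B(R):|x_1|\le D\}$ and $f(x)=(1+x_1/D)/2$. Then $\ln(dR/(r\delta))=L$. We will show that the number $T$ of calls satisfies
\begin{equation}\label{eq:lb}
T+1\ge\tfrac12e^{\lambda(d-1)/2},
\end{equation}
which implies the lower bound in Theorem \ref{thm:main}. Inequality \eqref{eq:lb} is trivial if $\lambda<1/d$. So we assume that $\lambda\ge1/d$, and hence $\alpha\ge r$.

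For $a\ge0$, let $\varphi(a)$ be the second derivative of $a^2\ln(1+a^2)$. With $b=a^2/(1+a^2)$, we have $\varphi(a)=2\ln(1+a^2)+10b-4b^2$. Thus $\varphi$ is increasing and $\varphi(0)=0$. Since $b\le\ln(1+a^2)$, we also have $2\lambda\le\varphi(\alpha)\le12\lambda$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\int_0^1(1-t)\varphi(at)\,dt=\ln(1+a^2).
\end{equation}
Let $\kappa=\epsilon/(\pi\varphi(\alpha))$. For a unit vector $u$, define
\[
y(x)=x-(u^\top x)u,\qquad\omega(x)=\sqrt{1+|y(x)|^2},\qquad a(x)=|u^\top x|/\omega(x).
\]
Note that $1+|x|^2=\omega(x)^2(1+a(x)^2)$. The random set $K$ is of one of three types.
\begin{itemize}
\item[(a)] With probability $\kappa\ln(1+R^2)$, it is the cylinder $\{x:2\ln\omega(x)\le U\}$, where $U$ is uniform on $[0,\ln(1+R^2)]$.
\item[(b)] With probability $\epsilon$, it is
\[
\{x:\ \omega(x)\le W_1\,w(x),\ \ |u^\top x|\le W_2\,w(x)\},\qquad w(x)=\xi_0+\xi^\top y(x).
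\]
Here $(\xi_0,\xi)$, $W_1$ and $W_2$ are independent. The vector $(\xi_0,\xi)$ is a standard Gaussian vector divided by an independent standard Gaussian scalar. The other two laws are given by $\Pp(W_1\ge t)=(1-t)(1+t^2)$ on $[0,1]$, which is a decreasing function, and $\Pp(W_2\le t)=\varphi(t)/\varphi(\alpha)$ on $[0,\alpha]$.
\item[(c)] Otherwise, $K=\R^d$.
\end{itemize}
Each realization is described by at most two second-order cone constraints. Since $1+R^2\le N^2$, types (a) and (b) have total probability at most $38C\epsilon/\pi+\epsilon\le14C\epsilon\le1$. We denote the resulting risk function by $V_u$.

The cylinders alone would reveal $u$. The next proposition shows that the sets of type (b), whose probability is only $\epsilon$, conceal it at all distances from the origin at once. This is the source of the factor $L$ in the bound.

\begin{proposition}\label{prop:hide}
If $x\in\mathcal X$ and $a(x)\le\alpha$, then
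\[
V_u(x)=V_0(x):=\epsilon\Big(1-\frac1{2\pi}\Big)+\kappa\ln(1+|x|^2).
\]
Moreover, $V_u\le\epsilon$ on $B(r)$ and on the line spanned by $u$.
\end{proposition}
\begin{proof}
Type (a) contributes $2\kappa\ln\omega(x)$ to $V_u(x)$. For type (b), the ratio $w(x)/\omega(x)$ is standard Cauchy, and so is its reciprocal $t$. We have $x\in K$ if and only if $0<t\le W_1$ and $a(x)t\le W_2$. By \eqref{eq:taylor}, the conditional probability of this event is
\[
\int_0^1\frac{(1-t)(1+t^2)}{\pi(1+t^2)}\Big(1-\frac{\varphi(a(x)t)}{\varphi(\alpha)}\Big)dt
=\frac1{2\pi}-\frac{\ln(1+a(x)^2)}{\pi\varphi(\alpha)}.
\]
Adding the two contributions gives $V_0(x)$. On $B(r)$ we have $a(x)\le|x|\le\alpha$ and $\kappa\ln(1+|x|^2)\le\kappa\lambda\le\epsilon/(2\pi)$. On the line spanned by $u$, only sets of type (b) can be violated.
\end{proof}

\subsection{The Cost of Finding the Hidden Direction}

\begin{proposition}\label{prop:lower}
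Suppose that an algorithm makes at most $T$ calls and, for every $u$, finds a $C$-solution with probability at least $2/3$. Then \eqref{eq:lb} holds. This remains true if each call also returns all existing derivatives of $V_u|_{\mathcal X}$ at the point, and if the algorithm is given up to $1/(300C\epsilon)$ independent samples of $K$.
\end{proposition}
\begin{proof}
Draw $u$ uniformly from the sphere. With probability at least $0.9$, we have $|u_1|\ge1/(10\sqrt d)$. Indeed, the density of $u_1$ is at most $\sqrt{d/(2\pi)}$ for $d\ge3$, and for $d=2$ the claim follows from the arcsine law. In this case $-(D/u_1)u$ is feasible and $f^*=0$. A $C$-solution $x$ then has $|x|^2\ge D^2/4\ge N$, so
\[
V_0(x)>\kappa\ln N\ge\frac{38C\epsilon}{12\pi}>C\epsilon.
\]
By Proposition \ref{prop:hide}, it must satisfy $a(x)>\alpha$.

For a fixed $x\ne0$, the event $a(x)\ge\alpha$ implies $|y(x)|^2/|x|^2\le e^{-\lambda}$. This ratio has density proportional to $t^{(d-3)/2}(1-t)^{-1/2}$ on $(0,1)$. The substitution $t=e^{-\lambda}t'$ shows that the event has probability at most $e^{-\lambda(d-1)/2}$.

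Now run the algorithm with answers computed from $V_0$ and with all samples equal to $\R^d$. Its queries and its output are at most $T+1$ points, and they are independent of $u$. The condition $a(x)<\alpha$ is open. So if all these points satisfy it, and all true samples are of type (c), then the true run is identical to this one. Some sample is of another type with probability at most $14/300$. Therefore
\[
\tfrac23\le0.1+\tfrac{14}{300}+(T+1)e^{-\lambda(d-1)/2},
\]
which gives \eqref{eq:lb}.
\end{proof}

\section{A Matching Upper Bound with a Probability Oracle}\label{sec:upper}

We solve the escape problem against an arbitrary prior distribution on instances and then apply a minimax theorem. Progress is measured by the information gained about $u$. This scheme is due to Russo and Van Roy \cite{RV16} and Bubeck et al.\ \cite{BDKP}, who developed it for bandit problems. The main step here is Proposition \ref{prop:far}, which shows that if no query is informative, then some distant point is already expected to have low risk.

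\subsection{A Compact Class of Instances}
Assume that $\eta\le1/2400$, and set
\begin{gather*}
\theta=2\eta,\qquad\sigma=\eta/n^2,\qquad\ell=\ln(16\Lambda/\sigma),\qquad
k=\max\{1200\,n\theta\ell,\ \ln(12n/\theta)\},\\
M=e^{\min\{k,\ell\}},\qquad\zeta=e^{-10k}.
\end{gather*}
We have $12n/\theta\le M\le e^k$. We also have $k\le M$. This is clear if $k\le\ell$, and otherwise $k=1200n\theta\ell\le n\ell\le e^\ell$.

Let $\mathcal U$ be a net of the unit sphere with mesh $\sigma\eta/(32M^2\Lambda)$ and $\ln|\mathcal U|=O(n\ell)$. For $u\in\mathcal U$, let $\mathcal F_u$ be the set of $(1/\sigma)$-Lipschitz functions $h:\R^n\to[0,1]$ such that
\[
\E h(\sigma Z)\le\theta,\qquad h(p+su)\le h(p)+\theta\quad\text{for all }p\in\R^n,\ 0\le s\le32M^2\Lambda.
\]
Each $\mathcal F_u$ is closed under averaging. By the Arzel\`a--Ascoli theorem, it is compact for locally uniform convergence.

\begin{lemma}\label{lem:class}
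For every instance $g$ of the escape problem, the function $h(p)=\E g(p+\sigma Z)$ belongs to $\mathcal F_u$ for some $u\in\mathcal U$.
\end{lemma}
\begin{proof}
The gradient of $h$ is $\E[g(p+\sigma Z)Z]/\sigma$, which has norm at most $1/\sigma$. By (i) and Markov's inequality, $\E h(\sigma Z)=\E g(\sqrt2\sigma Z)\le\eta+2n\sigma^2\le\theta$. The function $h$ inherits (ii). Replacing the direction by the nearest point of $\mathcal U$ changes $h(p+su)$ by at most $\eta$ for $s\le32M^2\Lambda$.
\end{proof}

One evaluation of $g$ and a biased coin produce a random bit with mean $h(p)$. The algorithm of this section uses only such bits.

\subsection{A Distant Point When No Query Is Informative}
In this subsection, $u$ is a random element of $\mathcal U$, and a function $h_u\in\mathcal F_u$ is given for each of its values. Let $\bar h=\E_uh_u$, and assume that
\begin{equation}\label{eq:agree}
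\E_u|h_u(p)-\bar h(p)|\le\zeta\qquad\text{for all }p\in\R^n.
\end{equation}
This does not make $\bar h$ nearly monotone along $u$, because \eqref{eq:agree} says nothing about a point $p+su$ that depends on $u$. We overcome this by drawing $p$ from a distribution that dominates its own shifts, up to a controlled factor and a small error.

For $\mu\in\R^n$ and an invertible matrix $A$, define
\[
G(\mu,A)=\E\bar h(\mu+AZ),\qquad\Phi(A)=\E_u\ln|A^{-1}u|.
\]

\begin{lemma}\label{lem:phase}
Let $\|A\|\le16\Lambda$ and $m\in\{1,4n\}$. There is a random pair $(\mu',A')$ such that
\begin{itemize}
\item[(i)] $\E G(\mu',A')\le G(\mu,A)+5n\theta(\ln M)/k+3m\theta$,
\item[(ii)] $A'=AS^{1/2}$, where $S\succeq I$ and $M^2\le\|S\|\le M^4$, and
\item[(iii)] if $m=4n$, then $\E\Phi(A')\le\Phi(A)-\frac12\ln M$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\tilde u=A^{-1}u/|A^{-1}u|$, and define
\[
F_u(p)=\E_Z\, h_u(\mu+A(p+Z)),\qquad F=\E_uF_u,\qquad\Delta_u=|F_u-F|.
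\]
Then $F$ is $1$-Lipschitz, $F(0)=G(\mu,A)$, and $\E_u\Delta_u(p)\le\zeta$ for all $p$. The vector $A\tilde u$ is a positive multiple of $u$ of length at most $16\Lambda$. Hence
\begin{equation}\label{eq:mono}
F_u(p+\tau\tilde u)\le F_u(p)+\theta,\qquad0\le\tau\le2M^2.
\end{equation}

{\it Step 1: a Gibbs distribution.} Let $\beta=k/\theta$. Let $P$ be independent of $u$, with density
\[
q(p)\propto\exp\big(-\beta F(p)-|p|/(2M^2)\big).
\]
We bound $\E F(P)$ as in the analysis of simulated annealing \cite{KV06}. Let $P_0$ have density proportional to $\exp(-|p|/(2M^2))$. The relative entropy of $P$ with respect to $P_0$ is nonnegative, so
\[
\beta\,\E F(P)\le-\ln\E e^{-\beta F(P_0)}\le\beta F(0)-\ln\E e^{-\beta|P_0|}=\beta F(0)+n\ln(1+2\beta M^2).
\]
Since $\beta\le M^2$, we obtain
\begin{equation}\label{eq:gibbs}
\E F(P)\le F(0)+5n\theta(\ln M)/k.
\end{equation}
We will also use the fact that
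\begin{equation}\label{eq:ratio}
q(p)\le3e^{4k}q(p')\quad\text{whenever }|p'-p|\le2M^2\text{ and }F(p')\le F(p)+4\theta.
\end{equation}

{\it Step 2: most segments stay low.} Call $(p,u)$ regular if $F(p+\tau\tilde u)\le F(p)+4\theta$ for all $\tau\in[0,2M^2]$. Suppose that $(p,u)$ is irregular. Consider the points $p_j=p+j\theta\tilde u$ for integers $0\le j\le2M^2/\theta$. There are at most $3M^3$ of them. Because $F$ is $1$-Lipschitz, there is a first $j$ with $F(p_j)>F(p)+3\theta$, and it satisfies $F(p_j)\le F(p)+4\theta$. By \eqref{eq:mono}, $\Delta_u(p_0)+\Delta_u(p_j)>2\theta$. So one of the indices $i\in\{0,j\}$ satisfies $\Delta_u(p_i)>\theta$, and by \eqref{eq:ratio} it also satisfies $q(p)\le3e^{4k}q(p_i)$. We sum over all indices and change the variable of integration from $p$ to $p_i$. This gives
\begin{align*}
\Pp\big((P,u)\text{ is irregular}\big)&\le3M^3\cdot3e^{4k}\int q(p)\,\Pp_u(\Delta_u(p)>\theta)\,dp\\
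&\le9M^3e^{4k}\zeta/\theta\ \le\ 9e^{8k}\zeta.
\end{align*}

{\it Step 3: a long move is cheap after any shift.} Fix $w\in\R^n$ and $\tau\in[0,2M^2]$. On regular pairs we apply \eqref{eq:ratio} with $p'=p+\tau\tilde u$ and change variables again. On irregular pairs we use $\Delta_u\le1$. Thus
\[
\E\Delta_u(P+w+\tau\tilde u)\le3e^{4k}\zeta+9e^{8k}\zeta\le12e^{-2k}\le\theta.
\]
Combining this with \eqref{eq:mono} and the independence of $P$ and $u$, we get
\begin{equation}\label{eq:jump}
\E F(P+w+\tau\tilde u)\le\E F_u(P+w)+2\theta=\E F(P+w)+2\theta.
\end{equation}

{\it Step 4: several moves form a larger Gaussian.} Let $u_1,\dots,u_m$ be copies of $u$. Let $\tau_1,\dots,\tau_m$ be Gaussian with mean $M^2$ and variance $M^2$. All these variables are independent of each other and of $P$. Each $\tau_i$ lies outside $[0,2M^2]$ with probability at most $M^{-2}\le\theta$. We apply \eqref{eq:jump} once for each $i$, conditionally on $\tau_i$ and on $w=\sum_{j<i}\tau_j\tilde u_j$. This gives
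\begin{equation}\label{eq:jumps}
\E F\Big(P+\sum_{i=1}^m\tau_i\tilde u_i\Big)\le\E F(P)+3m\theta.
\end{equation}
Define
\[
S=I+M^2\sum_{i=1}^m\tilde u_i\tilde u_i^\top,\qquad
\mu'=\mu+A\Big(P+M^2\sum_{i=1}^m\tilde u_i\Big),\qquad A'=AS^{1/2}.
\]
Given $P$ and the $u_i$, the vector $Z+\sum_i(\tau_i-M^2)\tilde u_i$ is centered Gaussian with covariance $S$. So the left side of \eqref{eq:jumps} equals $\E G(\mu',A')$, and (i) follows from \eqref{eq:gibbs}. Part (ii) holds because $1+M^2\le\|S\|\le1+4nM^2\le M^4$.

For (iii), we use an exchangeability argument for leverage scores, as in \cite{CLMMPS}. Let $u_0$ be one more independent copy of $u$. Set $\chi=M^2\tilde u_0^\top S^{-1}\tilde u_0$ and $S_+=S+M^2\tilde u_0\tilde u_0^\top$. The $4n+1$ numbers $M^2\tilde u_i^\top S_+^{-1}\tilde u_i$ are identically distributed, and their sum is $\operatorname{tr}(I-S_+^{-1})\le n$. By the Sherman--Morrison formula, the one with $i=0$ equals $\chi/(1+\chi)$. Hence $\E[\chi/(1+\chi)]\le1/4$, and $\Pp(\chi\le1)\ge1/2$. Finally, the ratio $|A'^{-1}u_0|/|A^{-1}u_0|$ equals $\sqrt\chi/M$ and never exceeds $1$. Taking the expectation of its logarithm proves (iii).
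\end{proof}

\begin{proposition}\label{prop:far}
Under \eqref{eq:agree}, there is a point $p$ with $|p|\ge2\Lambda$ and $\bar h(p)\le1/9$.
\end{proposition}
\begin{proof}
We first find a pair $(\mu,A)$ with
\begin{equation}\label{eq:goal}
\|A\|\ge16\Lambda,\qquad G(\mu,A)\le4\theta+108\,n\theta\ell/k.
\end{equation}
We start from $(0,\sigma I)$, where $G\le\theta$ and $\Phi=\ln(1/\sigma)$. If $k\ge\ell$, then $\sigma M=16\Lambda$. In this case some outcome of Lemma \ref{lem:phase} with $m=1$ satisfies \eqref{eq:goal}.

If $k<\ell$, then $\ln M=k$. Let $\Psi=G+(36n\theta/k)\Phi$. Lemma \ref{lem:phase} with $m=4n$ changes $\Psi$ by at most $17n\theta-18n\theta$ in expectation. So some outcome lowers $\Psi$ by at least $n\theta$. We move to such an outcome, and repeat as long as $\|A\|<16\Lambda$. Since $G\ge0$ and $\Phi(A)\ge-\ln\|A\|$, the process stops, and then $16\Lambda\le\|A\|\le16\Lambda M^2$. Because $\Psi$ has not increased,
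\[
G\le\theta+\frac{36n\theta}k\ln\frac{\|A\|}\sigma\le\theta+\frac{36n\theta}k(\ell+2k).
\]
This proves \eqref{eq:goal}.

By the choice of $k$ and $\theta$, the bound on $G$ in \eqref{eq:goal} is at most $0.1$. Some one-dimensional projection of $\mu+AZ$ has standard deviation at least $16\Lambda$. Hence $\Pp(|\mu+AZ|<2\Lambda)\le1/(4\sqrt{2\pi})<0.1$. The conditional mean of $\bar h(\mu+AZ)$ given $|\mu+AZ|\ge2\Lambda$ is therefore at most $1/9$.
\end{proof}

\subsection{From Priors to Worst-Case Instances}

\begin{proposition}\label{prop:upper}
For $\eta\le1/2400$, the escape problem can be solved with probability at least $1/2$ using $O(n\ell e^{20k})$ evaluations.
\end{proposition}
\begin{proof}
Let $T=\lceil5\zeta^{-2}\ln|\mathcal U|\rceil$. A {\it strategy} is a binary decision tree of depth at most $T$. Each internal node names a point $p$ and branches on a fresh bit with mean $h(p)$. Each leaf names an output of norm at least $2\Lambda$. The loss of a strategy on $h$ is the expected value of $h$ at the output.

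Fix a prior on the compact space $\mathcal F=\{(u,h):u\in\mathcal U,\ h\in\mathcal F_u\}$, and consider the following strategy. After each history of positive probability, give $u$ its posterior law, and let $h_u\in\mathcal F_u$ be the posterior mean of $h$ given $u$. If \eqref{eq:agree} holds, output the point from Proposition \ref{prop:far}, whose posterior expected loss is at most $1/9$. Otherwise query a point $p$ that violates \eqref{eq:agree}. After $T$ queries, output any point of norm $2\Lambda$.

Given the history and $u$, the next bit has mean $h_u(p)$. By Pinsker's inequality, its mutual information with $u$, given the history, is at least $2\E_u(h_u(p)-\bar h(p))^2\ge2\zeta^2$. The entropy of $u$ is at most $\ln|\mathcal U|$. By the chain rule, the expected number of queries is at most $\ln|\mathcal U|/(2\zeta^2)\le T/10$. Thus $T$ queries are made with probability at most $1/10$, and the expected loss is at most $1/9+1/10<1/4$.

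We now use Fan's minimax theorem \cite{Fan} in the following form. If a function on a product of two convex sets is affine in each argument, the first set is compact Hausdorff, and the function is continuous in the first argument, then the maximum over the first set commutes with the infimum over the second. We take the first set to be the priors on $\mathcal F$ with the weak topology, and the second to be the finite mixtures of strategies. The loss of a strategy is a polynomial in finitely many values of $h$, so it is continuous. Hence some finite mixture has loss at most $1/4$ on every member of $\mathcal F$.

Run this mixture on the function $h$ of Lemma \ref{lem:class}. If its output is $p$, return $p+\sigma Z$. The value of $g$ there equals $1$ with probability at most $1/4$, and its norm is below $\Lambda$ with probability at most $n\sigma^2<1/4$.
\end{proof}

{\it Proof of Theorem \ref{thm:main}.} The lower bound is Proposition \ref{prop:lower}. For the upper bound we may assume that $C\le2400dL$, because $Q$ is nonincreasing in $C$. If $C\ge2400$, we combine Propositions \ref{prop:reduce} and \ref{prop:upper}. Here $\ell=O(L)$ and $k=O(dL/C+\ln(dL))$, which gives the claim.

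If $2\le C<2400$, enumeration suffices. Take a feasible $x^*$ with $f(x^*)\le f^*+\delta/2$. By \eqref{eq:sub}, every point of the ball $(1-\delta/2)x^*+(\delta/2)B(r)$ is a $2$-solution. This ball meets the grid of spacing $\delta r/\sqrt d$, which has $\exp(O(dL))$ points in $\mathcal X$. We return the cheapest grid point in $\mathcal X$ of risk at most $2\epsilon$. \endproof

\section{A Polynomial-Time Approach with a Probability Oracle}\label{sec:poly}

We now solve the escape problem by updating a single Gaussian distribution, in the spirit of natural evolution strategies \cite{NES}. In this section, we let
\begin{gather*}
G(\mu,A)=\E g(\mu+AZ),\\
b=\E[g(\mu+AZ)Z],\qquad H=\E[g(\mu+AZ)(ZZ^\top-I)].
\end{gather*}
Let $\rho=\sqrt{2\ln(1/\eta)}$ and $\ell_1=\ln(32\sqrt n\Lambda)$. We assume that
\begin{equation}\label{eq:eta}
\eta\le1/100,\qquad\rho\eta n\ell_1\le1/28.
\end{equation}
In particular, $\rho\ge2$. The next lemma shows that either a translation lowers $G$, or some direction can be stretched at small cost.

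\begin{lemma}\label{lem:local}
For every $\mu$, every invertible $A$ and every unit vector $v$,
\begin{itemize}
\item[(i)] $G(\mu+\eta Av,A)\le G(\mu,A)+\eta\,b^\top v+\eta^2/2$,
\item[(ii)] $G\big(\mu,A(I+(e^\eta-1)vv^\top)\big)\le G(\mu,A)+\eta\,v^\top Hv+\eta^2$, and
\item[(iii)] $\lambda_{\min}(H)\le\rho(|b|+\eta)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $z$ be a standard Gaussian scalar with density $\phi$. Let
\[
\psi(t)=\E g\big(\mu+A(tv+(I-vv^\top)Z)\big)\in[0,1].
\]
The left sides of (i) and (ii) are the values at $s=\eta$ of $\E\psi(z+s)$ and $\E\psi(e^sz)$. We differentiate the Gaussian densities in $s$. The first derivatives at $0$ are $\E[\psi(z)z]=b^\top v$ and $\E[\psi(z)(z^2-1)]=v^\top Hv$. Replacing $\psi$ by $\psi-1/2$ does not change the derivatives. So the second derivatives are bounded, for all $s$, by $\frac12\E|z^2-1|\le1$ and $\frac12\E|(z^2-1)^2-2z^2|\le2$, respectively. This proves (i) and (ii).

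For (iii), take $v=A^{-1}u/|A^{-1}u|$. Then $\psi(t')\le\psi(t)+\eta$ for $t'\ge t$. Hence $\bar\psi(t)=\sup_{t'\ge t}\psi(t')$ is nonincreasing, takes values in $[0,1]$, and satisfies $0\le\bar\psi-\psi\le\eta$. Let $\gamma(t)=t^2+\rho t-1$. For every $t$,
\[
\int_{-\infty}^t\gamma(s)\phi(s)\,ds=-(t+\rho)\phi(t)\le e^{-\rho^2/2}\max_{s\ge0}s\phi(s)\le\eta/4.
\]
The superlevel sets of $\bar\psi$ are left half-lines, possibly empty or all of $\R$. Integrating over the levels gives $\E[\bar\psi(z)\gamma(z)]\le\eta/4$. Since $\E\gamma(z)=0$ and $\E\gamma(z)^2=2+\rho^2$, the negative part of $\gamma(z)$ has mean at most $\frac12\sqrt{2+\rho^2}$. Therefore
\[
v^\top Hv+\rho\,b^\top v=\E[\psi(z)\gamma(z)]\le\frac\eta4+\frac\eta2\sqrt{2+\rho^2}\le\rho\eta,
\]
and (iii) follows.
\end{proof}

Algorithm \ref{alg:escape} applies these two moves until the Gaussian is large.

\begin{algorithm}[htb]
\caption{A Translate-or-Stretch Algorithm for the Escape Problem}\label{alg:escape}
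Set $\mu=0$, $A=I/(4\sqrt n)$ and $J=\lceil n\ell_1/\eta\rceil$\;
\While{fewer than $J$ stretches and fewer than $\lfloor\eta^{-2}\rfloor$ iterations have been made}{
Compute sample means $\hat b$ and $\hat H$ of $b$ and $H$ from $N_0$ fresh draws of $Z$\;
\eIf{$|\hat b|\ge2\eta$}{
Translate: $\mu\leftarrow\mu-\eta A\hat b/|\hat b|$\;
}{
Find a unit vector $v$ with $v^\top\hat Hv\le\lambda_{\min}(\hat H)+\eta$\;
Stretch: $A\leftarrow A(I+(e^\eta-1)vv^\top)$\;
}}
Return $\mu+AZ$\;
\end{algorithm}

\begin{proposition}\label{prop:poly}
Under \eqref{eq:eta}, for some $N_0=O(\eta^{-2}(n+\ln(1/\eta)))$, Algorithm \ref{alg:escape} solves the escape problem with probability at least $1/2$.
\end{proposition}
\begin{proof}
For a unit vector $v$, the variables $g(\mu+AZ)v^\top Z$ and $g(\mu+AZ)((v^\top Z)^2-1)$ have subexponential norms bounded by an absolute constant. By Bernstein's inequality, a mean of $N_0$ copies errs by more than $\eta/2$ with probability at most $2\exp(-\Omega(N_0\eta^2))$. A $1/4$-net of at most $9^n$ unit vectors determines the norm of a vector, and of a symmetric matrix, within a factor of $2$. See \cite[Sections 2.8 and 4.4]{Ver} for both facts. So we can choose $N_0$ such that, with probability at least $0.95$, all iterations have $|\hat b-b|\le\eta$ and $\|\hat H-H\|\le\eta$. We assume this event.

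The direction $v=-\hat b/|\hat b|$ of a translation has $b^\top v\le-\eta$. By Lemma \ref{lem:local}(i), a translation lowers $G$ by at least $\eta^2/2$. In a stretch we have $|b|\le3\eta$, so Lemma \ref{lem:local}(iii) gives $v^\top Hv\le4\rho\eta+3\eta$. By Lemma \ref{lem:local}(ii), a stretch raises $G$ by at most $6\rho\eta^2$.

Initially, $G\le\eta+\Pp(|Z|>4\sqrt n)\le\eta+1/16$. All stretches together add at most $6\rho\eta^2J\le7\rho\eta n\ell_1\le1/4$. These bounds sum to less than $1/3$. Hence $G\le1/3$ throughout, and there are at most $2/(3\eta^2)$ translations. Since $J\le1+1/(56\eta^2)$, all $J$ stretches are made.

Each stretch multiplies $\det A$ by $e^\eta$. At the end, $\det A\ge(8\Lambda)^n$, and so $\|A\|\ge8\Lambda$. As in Proposition \ref{prop:far}, the output has norm below $\Lambda$ with probability at most $0.1$. It has $g=1$ with probability at most $1/3$. The total failure probability is at most $0.05+0.1+1/3<1/2$.
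\end{proof}

{\it Proof of Theorem \ref{thm:poly}.} In Proposition \ref{prop:reduce} we have $\ell_1=O(L)$. So \eqref{eq:eta} holds for some $C=1/\eta=O(dL\sqrt{\ln(dL)})$. A run of Algorithm \ref{alg:escape} makes $O(C^4(d+\ln C))$ evaluations, and each iteration takes polynomial time. Proposition \ref{prop:reduce} uses $O(L\ln(2L))$ runs. \endproof

\section{Conclusions and Future Work}\label{sec:con}

A probability oracle cannot solve continuous CCPs exactly. It does give global guarantees for every distribution, at a cost independent of $\epsilon$, once the risk may be inflated by a factor $C\ge2$. The number of calls is then $\exp(\Theta(dL/C))$, up to polynomial factors. In particular, matching the factor $\Theta(d)$ of the scenario approach takes $(dR/(r\delta))^{\Theta(1)}$ calls in the worst case, while a further factor of $O(L\sqrt{\log(dL)})$ in the risk permits polynomial running time. By Proposition \ref{prop:lower}, derivatives and $o(1/(C\epsilon))$ sampled scenarios do not improve this trade-off.

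Two questions remain. First, we do not know whether the optimal number of calls can be attained with comparable running time. At the polynomial end, the gap in $C$ is a factor of order $\log^{3/2}(dL)$. Second, our hard instances use two second-order cone constraints. An exact oracle may be more powerful when each scenario consists of only a few linear inequalities.

\end{document}
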